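# A Short Proof of the Approximation Guarantee of EAMC for Subset Selection with General Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the evolutionary algorithm EAMC, which maximizes a monotone function $f$ of $n$ items under a monotone cost constraint. Bian *et al.* (2020) proved that it reaches the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ within $2en^2(n+1)$ expected iterations, where $\alpha_f$ is the submodularity ratio and the benchmark is the optimum for a reduced budget. We give a short, self-contained proof. In place of the greedy item, we follow an item of the benchmark solution, for which a single inequality shows both that adding it makes progress and that the addition is feasible unless the target is already within reach. With the same assumptions and benchmark, the proof yields the ratio $(1/2)(1-e^{-\alpha_f})$ within $2en^3$ expected iterations.

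## Introduction

Subset selection under a budget covers tasks such as maximum coverage, influence maximization and sensor placement. Given a ground set $V$ of $n$ items, one seeks

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where the objective $f$ and the cost $c$ are monotone.

The classical case has a submodular objective and a linear cost. Wolsey (1982) obtained a constant ratio by comparing a greedy solution with a single item. Khuller *et al.* (1999) and Krause and Guestrin (2005) gave the familiar analysis with ratio $(1/2)(1-1/e)$.

Later, Zhang and Vorobeychik (2016) extended this analysis to monotone costs, at the price of comparing with the optimum for a reduced budget. Qian *et al.* (2017) also allowed non-submodular objectives. They obtained $(\alpha_f/2)(1-e^{-\alpha_f})$ for the generalized greedy algorithm and for the evolutionary algorithm POMC. Bian *et al.* (2020) then designed EAMC and proved that it attains this ratio in polynomial expected time. A recent review still lists the same ratio for general cost constraints (Qian 2026).

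The proof for EAMC, however, inherits the structure of the greedy analysis. It imports a lemma on the greedy item, and then makes separate estimates for the first step, for later steps, and for the step that exceeds the budget. The last estimate costs an extra factor $\alpha_f$.

In this paper, we use the fact that mutation can add any item, so the analysis is free to choose a more convenient one. We insert the benchmark solution into the current solution one item at a time, and choose an item by its gain *at the moment of insertion*. One inequality for this item (Lemma 2) replaces the greedy lemma and all three estimates. Against the same reduced-budget benchmark, we obtain the ratio $(1/2)(1-e^{-\alpha_f})$ in at most $2en^3$ expected iterations. This implies the theorem of Bian *et al.*, and is strictly stronger in ratio whenever $0<\alpha_f<1$. The proof relies on no earlier result.

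## Preliminaries

For a set function $h$, write $X+v=X\cup\{v\}$, $h(v)=h(\{v\})$ and $h(v\mid X)=h(X+v)-h(X)$. The algorithm sees the cost only through an approximation $\hat c$ with $c(X)\le\hat c(X)\le\psi(n)\,c(X)$ for all $X$. The functions $f$, $c$ and $\hat c$ are monotone and vanish on $\emptyset$. We call $X$ *feasible* if $\hat c(X)\le B$; such a set satisfies the constraint in Eq. (1).

**Definition 1** (Submodularity Ratio (Zhang and Vorobeychik 2016))**.** *For a monotone function $h$, the ratio $\alpha_h$ is the largest number in $[0,1]$ such that*

$$h(v\mid X)\ge\alpha_h\,h(v\mid Y)\quad\text{for all } X\subseteq Y,\ v\notin Y. \tag{2}$$

**Definition 2** (Total Curvature (Conforti and Cornuéjols 1984))**.** *The total curvature of $c$ is*

$$\kappa_c=1-\min_{v:\,c(v)>0}\frac{c(v\mid V\setminus\{v\})}{c(v)}.$$

**Definition 3** (Benchmark)**.** *Let $K_c=\max\{|X| : c(X)\le B\}$ and $\gamma=\alpha_c^2(1-\kappa_c)$. Let $\tilde X$ maximize $f$ among the sets satisfying*

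$$c(X)\le B\cdot\frac{\alpha_{\hat c}}{\psi(n)}\cdot\frac{1+\gamma(K_c-1)}{K_c}, \tag{3}$$

*and write $F=f(\tilde X)$.*

This is exactly the benchmark in Eq. (4) of Bian *et al.* (2020). As is implicit there, we take $B>0$, $K_c\ge1$, and $\hat c(X)>0$ for $X\ne\emptyset$, since otherwise Eq. (3) or the surrogate objective in Eq. (4) below is undefined. In particular, $c(v)>0$ for every item.

## Previous Analyses

In this section, we recall the earlier arguments and indicate which of their ideas we reuse.

### The Generalized Greedy Algorithm

Qian *et al.* (2017), building on Zhang and Vorobeychik (2016), consider the item $v^*$ that maximizes $f(v\mid X)/\hat c(v\mid X)$. They use a curvature estimate to show that this quotient is at least $\alpha_f(F-f(X))/B$. The gap to $F$ therefore decays exponentially in the cost, and the first greedy set $X+v^*$ that exceeds the budget has value at least $(1-e^{-\alpha_f})F$. Splitting this set into $X$ and $\{v^*\}$ takes a second application of Eq. (2), which produces the leading factor $\alpha_f$.

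Our Lemma 1 is a direct proof of the curvature estimate, in the form that we need. The exponential decay is classical, and so is the use of a marginal gain to bound the value of a single item when $f$ is submodular. Both appear in Wolsey (1982); see Baliga *et al.* (2026, Proposition 7) for a short account.

### Evolutionary Algorithms

The analyses of POMC (Qian et al. 2017; Roostapour et al. 2019) and EAMC wait for mutation to reproduce these greedy steps. For EAMC, the result is as follows.

**Theorem 1.** *(Bian et al. 2020, Theorem 3) Within $2en^2(n+1)$ expected iterations, EAMC finds a feasible set $X$ with $f(X)\ge(\alpha_f/2)(1-e^{-\alpha_f})\,f(\tilde X)$.*

The original proof is the only one that we know. We keep its invariant, its progress measure $J_{\max}$ and its bound on the probability of a given mutation. The new ingredient is the choice of the item in Lemma 2, together with the resulting inequality.

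For submodular objectives and linear costs, the ratio $1/2$ is known for EVO-SMC (Zhu, Basu, and Pavan 2024) and for POMC (Liu and Qian 2025). These results concern other algorithms and do not imply Theorem 1. Zhu *et al.* also follow an item of an optimal solution, but select it by its gain per unit cost at the current set.

## The EAMC Algorithm

EAMC compares solutions by $f$ and by the surrogate objective

$$g(X)=\frac{f(X)}{1-e^{-\alpha\hat c(X)/B}}\quad(X\ne\emptyset),\qquad g(\emptyset)=0. \tag{4}$$

Theorem 1 concerns $\alpha=\alpha_f$. We allow any $0<\alpha\le\alpha_f$, which also covers the use of a lower bound on $\alpha_f$. If $\alpha_f=0$, the guarantee is trivial.

Algorithm 1 restates EAMC in set notation. For each size $i$, it stores a set $U_i$ that is best for $g$ and a set $W_i$ that is best for $f$. The population $P$ consists of the distinct stored sets.

**Algorithm 1** EAMC (Bian et al. 2020)

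**Input**: $f$, $\hat c$, $B$ and $\alpha$
**Output**: a feasible subset of $V$
**Process**:

1. Set $U_0=W_0=\emptyset$, and leave $U_i,W_i$ undefined for $i\ge1$.
2. In each iteration:
   - Draw $X$ uniformly from $P$.
   - Form $Y$ from $X$ by changing the membership of each item independently with probability $1/n$. Let $i=|Y|$.
   - If $Y$ is feasible, and $U_i$ is undefined or $g(Y)\ge g(U_i)$, set $U_i=Y$.
   - If $Y$ is feasible, and $W_i$ is undefined or $f(Y)\ge f(W_i)$, set $W_i=Y$.
3. When stopped, return a member of $P$ with the largest $f$ value.

The population always contains $\emptyset$, and the values $g(U_i)$ and $f(W_i)$ never decrease. Also $|P|\le2n$, because the sizes $0$ and $n$ each admit only one set. Hence, for any $X\in P$ and $v\notin X$, the next iteration generates $X+v$ with probability at least

$$\frac1{2n}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{2en^2}. \tag{5}$$

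## Theoretical Analysis

In this section, we prove Theorem 2, which contains Theorem 1. Lemma 1 extracts all that we need from the reduced budget: the marginal costs of the benchmark items, at any set, add up to at most $B$.

**Lemma 1.** *For every $X\subseteq V$, we have $\sum_{v\in\tilde X\setminus X}\hat c(v\mid X)\le B$. In particular, taking $X=\emptyset$, each $\{v\}$ with $v\in\tilde X$ is feasible.*

*Proof.* We may assume $\tilde X\neq\emptyset$, so that $\alpha_{\hat c}>0$ by Eq. (3). For $v\notin Y$, Definitions 1 and 2 give

$$c(v\mid Y)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge\alpha_c(1-\kappa_c)\,c(v)\ge\gamma\,c(v).$$

Taking $Y=\emptyset$ shows $\gamma\le1$. Thus $c(\tilde X)\le B$ by Eq. (3), and $|\tilde X|\le K_c$. Let $S=\sum_{v\in\tilde X}c(v)$, and build $\tilde X$ item by item, starting from an item $u$ with $c(u)\ge S/K_c$. Then

$$c(\tilde X)\ge c(u)+\gamma\,(S-c(u))\ge S\cdot\frac{1+\gamma(K_c-1)}{K_c}.$$

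By Eq. (3), $\psi(n)S/\alpha_{\hat c}\le B$. The lemma follows by summing $\hat c(v\mid X)\le\hat c(v)/\alpha_{\hat c}\le\psi(n)c(v)/\alpha_{\hat c}$. □

Call a set $X$ *good* if

$$f(X)\ge\big(1-e^{-\alpha\hat c(X)/B}\big)F.$$

The empty set is good, and a nonempty set is good exactly when $g(X)\ge F$. In the next lemma, the first term of the minimum will keep the solution good, and the second will keep it feasible.

**Lemma 2.** *If $X$ is good and $f(X)<F$, then some $v\in\tilde X\setminus X$ satisfies*

$$\min\{f(X+v),\ f(X)+f(v)\}\ \ge\ \big(1-e^{-\alpha\hat c(X+v)/B}\big)F. \tag{6}$$

*Proof.* Let $r=F-f(X)>0$. Insert the items of $\tilde X\setminus X$ into $X$ one at a time, in any order. Their gains add up to $f(X\cup\tilde X)-f(X)\ge r$, whereas the numbers $r\,\hat c(v\mid X)/B$ add up to at most $r$ by Lemma 1. So some item $v$, inserted into some set $Y\supseteq X$, gains $f(v\mid Y)\ge r\,\hat c(v\mid X)/B$.

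Let $\delta=\alpha\hat c(v\mid X)/B$. Both $X$ and $\emptyset$ are subsets of $Y$, so Eq. (2) shows that both $f(v\mid X)$ and $f(v)$ are at least $r\delta$. The left side of Eq. (6) is therefore at least

$$f(X)+r\delta=F-r(1-\delta)\ge F-re^{-\delta}\ge F-Fe^{-\alpha\hat c(X+v)/B},$$

where the last step uses that $X$ is good, i.e., $r\le Fe^{-\alpha\hat c(X)/B}$. □

**Theorem 2.** *In the setting of the Preliminaries, let EAMC use any parameter $0<\alpha\le\alpha_f$. Within $2en^3$ expected iterations, it finds a feasible set $X$ with*

$$f(X)\ge(1/2)\,(1-e^{-\alpha})\,f(\tilde X),$$

*where $\tilde X$ is given by Definition 3. Its output satisfies this bound from then on.*

*Proof.* Let $\tau=(1/2)(1-e^{-\alpha})F$. Say that the run has *succeeded* once $P$ contains a set of value at least $\tau$. Let $J_{\max}$ be the largest size of a good set in $P$. By the update rules for $W_i$ and $U_i$, success is permanent and $J_{\max}$ never decreases.

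Suppose that the run has not yet succeeded, and let $X\in P$ be a good set of size $J_{\max}$. Then $f(X)<\tau\le F$, so Lemma 2 supplies an item $v\in\tilde X\setminus X$. In particular, $J_{\max}<n$.

If $f(v)\ge\tau$, adding $v$ to $\emptyset$ brings success, since $\{v\}$ is feasible by Lemma 1. Otherwise $f(X)+f(v)<2\tau=(1-e^{-\alpha})F$. Eq. (6) then shows both that $\hat c(X+v)<B$ and that $X+v$ is good, so adding $v$ to $X$ increases $J_{\max}$.

By Eq. (5), whatever the history, each iteration before success either brings success or increases $J_{\max}$ with probability at least $1/(2en^2)$. Before success, the run thus spends at most $2en^2$ expected iterations at each of the $n$ values $J_{\max}=0,\dots,n-1$. □

Since $\alpha_f\le1$ and $n^3\le n^2(n+1)$, both guarantees of Bian *et al.* (2020), their Theorem 3 and their Corollary 1, follow at once.

**Corollary 1.** *Under the assumptions of Theorem 2, within $2en^2(n+1)$ expected iterations EAMC finds a feasible set $X$ with $f(X)\ge(\alpha_f/2)(1-e^{-\alpha})\,f(\tilde X)$. The case $\alpha=\alpha_f$ is Theorem 1.*

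## Conclusion

In this paper, we have derived the approximation guarantee of EAMC from a budget estimate, one inequality on the objective and one waiting-time bound. The item to be added is chosen before the submodularity ratio of $f$ is invoked, so a single factor of that ratio controls both its marginal gain and its own value. This removes the separate analysis of the step that exceeds the budget. Against the same reduced-budget benchmark, it also raises the ratio from $(\alpha_f/2)(1-e^{-\alpha_f})$ to $(1/2)(1-e^{-\alpha_f})$.
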